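# A QUARTIC LEGENDRE–JACOBI THEORY FOR SCALAR SINGULAR EXTREMALS OF ANY FINITE ORDER

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider smooth fixed-time optimal control problems with terminal constraints which are affine in one bounded control. Along an optimal interior singular arc of finite order, some adjoint vector annihilates an explicit finite list of cubic brackets and satisfies an integral inequality which couples quadratic, cubic and quartic brackets. This needs no normality, provided the order is defined by means of all covectors satisfying the linear conditions. For totally singular arcs we then construct an accessory problem. It is linear-quadratic, but from order two on it has in general a second, nonnegative control, which the second variation does not see. Given the bracket identities, strict positivity in the two tests is sufficient for local optimality. For a normal arc, nonnegativity is necessary, and strict positivity is equivalent to a growth estimate. No term of degree above four in the control enters.

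**1. Introduction.** The mechanism studied in this paper can already be seen in a smooth function $f(\eta,v)$ of two variables. Suppose that $f$ and its gradient vanish at the origin and that its quadratic part is $g\eta^2$, with $g>0$. For a minimum the coefficient of $v^3$ must vanish, and then

$$f=g\eta^2+b\eta v^2+cv^4+o(\eta^2+v^4). \tag{1.1}$$

The cubic and quartic terms cannot be tested separately. Together with $g\eta^2$ they make up a quadratic form in $\eta$ and the new variable $w=v^2\ge0$. Nonnegativity of this form is necessary for a minimum, and positivity is sufficient.

Now consider a singular arc of a system $\dot x=a_0(x)+ua_1(x)$. Let $u_j$ be the $j$th primitive of a control variation. If the arc has order $q$, the leading term of the second variation is $\int g_qu_q^2\,dt$. The generalized Legendre–Clebsch condition (GLC) of Kelley, Kopp and Moyer [15] states that $g_q\ge0$. Krener [17] proved it in the presence of terminal constraints and without normality. He also exhibited a cubic test, and closed by asking whether the cubic and higher tests can be put in a systematic form. Behind this lies the question of when such an arc really is optimal.

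For $q=1$ there is a full theory. Dmitruk [11], [12] found necessary and sufficient conditions which differ only by strictness; see also [4], [10]. For $q\ge2$ the second variation is well understood [1], [2], and optimal syntheses are known for special classes of problems [23]. But the second variation does not decide optimality. It controls only $u_q$, while the higher terms involve $u_1$, which can be much larger.

Tests of higher degree have been obtained in [7], [9], [16] and elsewhere, and through the theory of local controllability [3], [22]. At an equilibrium, Stefani [20], Kawski [14], and Beauchard and Marbach [5], [6] give obstructions to controllability, which can be read as sufficient conditions for small times. Their general criteria require whole families of competing brackets to lie in a hyperplane. An example in [6] shows that the relative sizes of brackets can also matter. We know of no earlier matching pair of necessary and sufficient conditions for general arcs of order $q\ge2$.

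We show that (1.1) is the right model, with $u_q$ in the role of $\eta$ and $u_1$ in the role of $v$. The problems considered are smooth, with fixed final time and one bounded control, and the reference control is interior along the arc. For $q\ge2$ the basic form of the result consists of three conditions.

1. The adjoint vector annihilates all brackets of degree three in $a_1$ and length at most $q+2$.
2. The GLC coefficient, the cubic brackets of length $q+3$ and the single quartic bracket $ad^4(a_1)a_0$ satisfy an integral inequality.
3. A quadratic form in $\eta$, in a second control $w\ge0$, and in finitely many terminal parameters is nonnegative. The control $w$ is the local mean of $u_1^2$. It drives the state along the Kelley bracket $[a_1,[a_1,a_0]]$.

With the order defined as in § 2, the first two conditions are necessary without normality. For totally singular arcs the third is necessary in the normal case, and the strict forms of the three are sufficient, with or without normality. Thus, apart from the cases of equality, the sequence of tests for a normal totally singular arc ends at degree four. The new control matters: it can bring the conjugate time forward, even for a weak minimum.

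Several of the tools are borrowed. The change of state is the iterated Goh transformation [13], that is, the first factors of Sussmann's product expansion [21]. The basis of brackets and the systematic use of interpolation inequalities come from [5]. Dilations and the oddness of cubic terms are used as in [7], [22], and variations are added as in [17]. The coefficient of $w^2$ is given by a cell problem, as in homogenization [8]. A Legendre condition containing cubic terms and the control set occurs, for vector controls of order one, in the work of Dmitruk [12]. What we believe to be new is the inequality in condition 2, the accessory problem in condition 3, and the fact that these close the gap.

The paper is organized as follows. The theorems are stated in § 2, and the endpoint map is expanded in § 3. The pointwise conditions are proved in § 4, and the accessory problem is treated in § 5. Examples are given in § 6.

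**2. The conditions.** On a fixed interval $[t^0,t^e]$ consider

$$\dot x=a_0(x)+ua_1(x),\qquad x(t^0)=x^0\in\mathbb R^n,\qquad \alpha(t)\le u(t)\le\beta(t). \tag{2.1}$$

The vector fields and the map $y=(y_0,\dots,y_m)$ are $C^\infty$, and $\alpha<\beta$ are continuous. A measurable control within the bounds is *admissible*. It is *feasible* if in addition $y_i(x(t^e))=0$ for $i=1,\dots,m$. We minimize $y_0(x(t^e))$.

Fix a feasible control $u^*$ with trajectory $x^*$, and put
$$F(u)=y(x(t^e))-y(x^*(t^e)).$$
We call $u^*$ *locally optimal* if $F_0(u)\ge0$ for all feasible $u$ for which $\sup_t|\int_{t^0}^t(u-u^*)|$ is small enough.

Assume that $u^*=0$ and $\alpha<0<\beta$ on a subinterval $[0,T]$. Any smooth interior control can be reduced to this case by adjoining time to the state and absorbing $u^*a_1$ into $a_0$.

Vector fields are evaluated at $x^*(t)$ unless an argument is shown. For a row vector $\nu\in\mathbb R^{m+1}$ let $p$ solve
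$$\dot p=-p(Da_0+u^*Da_1),\qquad p(t^e)=\nu Dy .$$
The adjoint variable of [17] is $-p$. Let $N$ be the space of all $\nu$ with $pa_1=0$ on $[0,T]$. A *multiplier* is a vector $\nu\ne0$ with $\nu_0\ge0$ such that $u^*(t)$ minimizes $v\,pa_1$ over $v\in[\alpha(t),\beta(t)]$ for almost all $t\in[t^0,t^e]$. Every multiplier lies in $N$.

With $[a,b]=(Db)a-(Da)b$, define
$$b_1=a_1,\qquad b_{j+1}=[b_j,a_0],\qquad W_j=[b_j,b_{j+1}].$$
Fix an integer $r\ge1$ such that the vector fields $W_1,\dots,W_{r-1}$ vanish identically near the arc. **The choice $r=1$ is always allowed**, and the reader may keep to it. Larger values give sharper results for systems of higher intrinsic order [18].

To each $\nu$ we attach the following functions on $[0,T]$:
$$g_j=\tfrac12pW_j,\qquad c_{jj}=\tfrac16p[b_j,W_j],\qquad c_{jk}=\tfrac12p[b_k,W_j]\quad(j<k).$$
The *order* $q^*$ of the arc is the least $j$ such that some $\nu\in N$ satisfies
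$$g_1=\dots=g_{j-1}\equiv0,\qquad g_j\ge0,\qquad g_j\not\equiv0 .$$
If there is no such $j$, then $q^*=\infty$.

Let $q\ge r$ be an integer and put $\ell=\min(2q,\,q+2r)$. Our first condition is

$$g_j\equiv0\quad(j<q),\qquad c_{jk}\equiv0\quad(j\le k,\ 2j+k<\ell). \tag{V}$$

The brackets $ad^i(a_0)[b_k,W_j]$ with $j\le k$ span the Lie elements of degree three in $a_1$ [5, Prop. 1.9]. Hence for $r=1$ and $q\ge2$ the second half of (V) is condition 1 of the introduction.

We speak of the *quartic case* if $q\ge2r$ and of the *cubic case* if $q<2r$. Put $c=\frac1{24}p[b_r,[b_r,W_r]]$ in the quartic case and $c=0$ in the cubic case. For a function $\varphi$ write $\varphi_j=\varphi^{(q-j)}$, and define

$$P_t(\varphi)=g_q(t)\varphi_q^2+\sum_{\substack{r\le j\le k\\ 2j+k=\ell}}c_{jk}(t)\varphi_j^2\varphi_k+c(t)\varphi_r^4 . \tag{2.2}$$

Let $E(\varphi)=\varphi_q^2+\varphi_r^4$ in the quartic case and $E(\varphi)=\varphi_q^2$ in the cubic case.

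Let $\mathcal D(t)=C_c^\infty(\mathbb R)$ if $q>2r$. If $q\le2r$, let $\mathcal D(t)$ consist of those $\varphi\in C_c^\infty(\mathbb R)$ with $\alpha(t)<\varphi^{(q)}<\beta(t)$ everywhere. The *Legendre condition* is

$$\int_{\mathbb R}P_t(\varphi(\tau))\,d\tau\ge0\qquad\text{for all } t\in[0,T],\ \varphi\in\mathcal D(t). \tag{L}$$

Its strict form (L+) requires that $P_t-\delta E$ satisfy (L) for some $\delta>0$.

THEOREM 2.1. *Let $u^*$ be locally optimal, and let $q$ be finite with $r\le q\le q^*$. Then some multiplier satisfies* (V) *and* (L).

Taking $\varphi$ of small amplitude in (L) gives $g_q\ge0$. Also $2q^*$ is at least Krener's degree of singularity. For fixed final time, the theorem therefore contains the necessary condition of [17, Thm. 5.1].

For the rest of this section let $[t^0,t^e]=[0,T]$. Put $u_0=u$, $u_{j+1}(t)=\int_0^tu_j$ and $U=(u_1,\dots,u_q)$. We evaluate $P_t$ and $E$ on $U$ by substituting $u_j$ for $\varphi_j$. The size of a variation is measured by

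$$\gamma(u)=\int_0^TE(U)\,dt+|U(T)|^2 . \tag{2.3}$$

Assume (L). In the quartic case define

$$\kappa(t)=\inf\left\{\frac{\int_0^1P_t(\varphi)\,d\tau}{\bigl(\int_0^1\varphi_r^2\,d\tau\bigr)^2}\ :\ \varphi\in\mathcal D(t)\setminus\{0\},\ \operatorname{supp}\varphi\subset(0,1),\ \int\varphi=0\right\}. \tag{2.4}$$

This function is nonnegative, bounded and upper semicontinuous. In the cubic case put $\kappa=0$.

Let $e^{sb}$ denote the flow of $b$. For $h\in\mathbb R^q$ set
$$\Psi_h=e^{h_1b_1}\circ\dots\circ e^{h_qb_q},\qquad Y(z,h)=y(\Psi_hz)-y(x^*(T)).$$
Derivatives of $Y$ are taken at $(x^*(T),0)$. The *accessory system* has two controls $\eta,w\in L^2(0,T)$:

$$\dot\zeta=Da_0\,\zeta+\eta\,b_{q+1}+\tfrac12w\,W_r,\qquad\zeta(0)=0. \tag{2.5}$$

We require $w\ge0$ in the quartic case and $w=0$ in the cubic case. Put $A(\eta,w,h)=DY(\zeta(T),h)$. The triple $(\eta,w,h)$ is *critical* if $A_0\le0$ and $A_1=\dots=A_m=0$. Define

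$$K(\eta,w,h)=\int_0^Tp\left[\tfrac12D^2a_0(\zeta,\zeta)+\bigl(\eta\,Db_{q+1}+\tfrac12w\,DW_r\bigr)\zeta\right]dt+\tfrac12\nu D^2Y\,(\zeta(T),h)^2,$$

$$Q(\eta,w,h)=\int_0^T\bigl(g_q\eta^2+c_{rq}\eta w+\kappa w^2\bigr)\,dt+K(\eta,w,h). \tag{2.6}$$

For $w=0$ this is the classical second variation after $q$ Goh transformations. The *Jacobi condition* (J) is that $Q\ge0$ on critical triples. Its strict form (J+) is that $Q>0$ on nonzero critical triples.

The arc is *normal* if $N$ is spanned by one vector $\nu$ with $\nu_0=1$. The conditions then refer to this $\nu$.

THEOREM 2.2. *Let $[t^0,t^e]=[0,T]$ and $r\le q<\infty$.*

(a) *If some multiplier satisfies* (V), (L+) *and* (J+), *then there is $\delta>0$ such that*

$$F_0(u)\ge\delta\gamma(u)\quad\text{for all feasible } u \text{ with } \|u_1\|_\infty<\delta. \tag{2.7}$$

(b) *Suppose the arc is normal and $g_j\equiv0$ for $j<q$. If $u^*$ is locally optimal, then* (V), (L) *and* (J) *hold. If* (2.7) *holds for some $\delta>0$, then* (V), (L+) *and* (J+) *hold.*

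As in the classical theory, the strict Legendre condition alone governs short arcs.

COROLLARY 2.3. *Let $[t^0,t^e]=[0,T]$. Suppose that $y_0,\dots,y_m$ are local coordinates at $x^*(T)$ and that $b_1,\dots,b_q$ are linearly independent along the arc. Suppose also that a multiplier with $\nu_0>0$ satisfies* (V) *and* (L+). *Then there is $\tau>0$ such that $F_0(u)>0$ for every feasible $u\ne0$ which vanishes outside an interval of length $\tau$.*

*Remark 1.* If $a_1\ne0$ along the arc, (2.7) implies strong local optimality. Indeed, choose a smooth covector $\theta(t)$ with $\theta a_1=1$. Then $u=\theta\frac d{dt}(x-x^*)+O(|x-x^*|)$, and integration by parts gives $\|u_1\|_\infty\le C\|x-x^*\|_\infty$.

*Remark 2.* If $q>2r$, the comparison controls used below converge uniformly to $u^*$. The necessary conditions then hold for a weak minimum.

**3. Expansion of the endpoint map.** In this section $u=u^*$ outside $[0,T]$. After composing $y$ with the reference flow from $T$ to $t^e$, we may assume $t^e=T$. All estimates refer to admissible controls with $\|u_1\|_\infty\to0$.

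Give $u_j$ the *weight*
$$\omega_j=j+\max(q-2r,0),$$
and put
$$\omega=\omega_q,\qquad \rho(t)=\max_{r\le j\le q}|u_j(t)|^{1/\omega_j},\qquad \sigma=\int_0^T\rho^\omega dt+|U(T)| .$$
A monomial of weight $i$ in $u_r,\dots,u_q$ is bounded by $\rho^i$, and $\|\rho\|_\infty\to0$. The weights satisfy

$$2\omega_j+\omega_k-2\omega=2j+k-\ell,\qquad 2\omega_r\ge\omega, \tag{3.1}$$

with $2\omega_r=\omega$ exactly in the quartic case. In particular $P_t$ and $E$ are homogeneous of weight $2\omega$.

LEMMA 3.1. $\int_0^T\rho^{2\omega}dt\le C\gamma(u)$. *Consequently $\sigma=O(\gamma^{1/2})$.*

*Proof.* We use the Gagliardo–Nirenberg inequality on an interval [19],
$$\|f^{(k)}\|_s\le C\|f^{(l)}\|_a^{k/l}\|f\|_2^{1-k/l}+C\|f\|_2,\qquad \frac1s=\frac{k}{la}+\frac12\Bigl(1-\frac kl\Bigr),$$
with $f=u_q$ and $k=q-j$. In the quartic case take $l=q-r$ and $a=4$. In the cubic case take $l=q$ and $a=\infty$, and use the bounds on $u$. In both cases $s=2\omega/\omega_j\ge2$, and the right side is at most $C\gamma^{1/s}$. Q.E.D.

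LEMMA 3.2. *Define $z$ by $x(t)=\Psi_{U(t)}z(t)$. Then $z(0)=x^*(0)$ and $\dot z=a_0(z)+G(z,U)$, where $G$ is smooth and*

$$\begin{aligned}G={}&u_qb_{q+1}+\sum_{j=r}^q\Bigl(\tfrac12u_j^2W_j+\tfrac16u_j^3[b_j,W_j]+\tfrac12\sum_{k=j+1}^qu_j^2u_k[b_k,W_j]\Bigr)\\&+\tfrac1{24}u_r^4[b_r,[b_r,W_r]]+O(\rho^{2\omega+1}).\end{aligned} \tag{3.2}$$

*Here the fields are evaluated at $z$, and the remainder estimate also holds for $z$-derivatives.*

*Proof.* Let $S_j=(e^{-u_jb_j})_*$. Its Taylor series in $u_j$ is $\exp(u_j\,ad\,b_j)$, and $S_jb_j=b_j$. Put $z_0=x$ and $z_{j-1}=e^{u_jb_j}z_j$, so that $z=z_q$.

Suppose that $\dot z_{j-1}=a_0+u_{j-1}b_j+R_{j-1}$, which holds for $j=1$ with $R_0=0$. Since $\dot u_j=u_{j-1}$, we get
$$\dot z_j=S_ja_0+S_jR_{j-1}=a_0+u_jb_{j+1}+R_j,$$
where
$$R_j=S_jR_{j-1}+(S_ja_0-a_0-u_jb_{j+1}).$$
The term in parentheses is $\frac12u_j^2W_j+\frac16u_j^3[b_j,W_j]+\cdots$. It vanishes identically for $j<r$.

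Now expand $R_q$ in $u_r,\dots,u_q$. The terms of degree at most three are those displayed. Every monomial of degree at least four, other than $u_r^4$, has weight greater than $4\omega_r\ge2\omega$. Q.E.D.

Define the matrix $M(t)$ by $p(t)=\nu M(t)$, and let
$$\Lambda u=\int_0^TuMa_1\,dt .$$
The annihilator of the range of $\Lambda$ is $N$. Since $\frac d{dt}(Mb_j)=-Mb_{j+1}$, integration by parts gives

$$\Lambda u=\int_0^Tu_qMb_{q+1}\,dt+\sum_{j=1}^qu_j(T)(Mb_j)(T). \tag{3.3}$$

For $\omega\le i\le2\omega$, let $\Gamma_i(t,U)$ be $M(t)$ applied to the sum of the nonlinear terms of weight $i$ in (3.2), at $z=x^*(t)$. By (3.1), condition (V) says that $\nu\Gamma_i=0$ for $i<2\omega$, and $\nu\Gamma_{2\omega}=P_t$. Put $w_u=u_r^2$ in the quartic case and $w_u=0$ in the cubic case.

LEMMA 3.3. *We have*

$$F(u)=\Lambda u+\sum_{i=\omega}^{2\omega}\int_0^T\Gamma_i(t,U)\,dt+O\Bigl(\sigma^2+\int_0^T\rho^{2\omega+1}dt\Bigr), \tag{3.4}$$

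$$F(u)=A(u_q,w_u,U(T))+o(\gamma^{1/2}). \tag{3.5}$$

*If $\nu\in N$ satisfies* (V), *then*

$$\nu F(u)=\int_0^TP_t(U)\,dt+K(u_q,w_u,U(T))+o(\gamma). \tag{3.6}$$

*Proof.* Let $\xi=z-x^*$. Since $G=O(\rho^\omega)$, Gronwall's lemma gives $\|\xi\|_\infty=O(\sigma)$. For every $\nu$,
$$p(T)\xi(T)=\int_0^Tp\,[a_0(z)-a_0(x^*)-Da_0\,\xi+G(z,U)]\,dt .$$
Expand this integrand, and also $F=Y(z(T),U(T))$. Using (3.3), we obtain

$$\begin{aligned}\nu F={}&\nu\Lambda u+\int_0^Tp\,[G(x^*,U)-u_qb_{q+1}]\,dt\\&+\int_0^Tp\,[\tfrac12D^2a_0(\xi,\xi)+D_zG(x^*,U)\xi]\,dt+\tfrac12\nu D^2Y(\xi(T),U(T))^2+O(\sigma^3).\end{aligned} \tag{3.7}$$

The second line is $O(\sigma^2)$, which proves (3.4).

Next, $G=u_qb_{q+1}+\frac12w_uW_r+O(\rho^{\omega+1})$, and likewise for $D_zG$. Let $\zeta$ solve (2.5) with the controls $(u_q,w_u)$. Then by Lemma 3.1,
$$\|\xi-\zeta\|_\infty=O\Bigl(\sigma^2+\int\rho^{\omega+1}\Bigr)=o(\gamma^{1/2}).$$
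This proves (3.5), and shows that the second line of (3.7) is $K+o(\gamma)$. For $\nu\in N$ satisfying (V), the first line is $\int P_t(U)+O(\int\rho^{2\omega+1})$, and the last term is $o(\gamma)$. Q.E.D.

**4. The pointwise conditions.** We first check that no combination of the relevant cubic terms is a total derivative.

LEMMA 4.1. *Fix an integer $l<2q$. Let $\gamma_{jk}$ be constants indexed by $1\le j\le k\le q$ with $2j+k=l$. If $\int\sum\gamma_{jk}\varphi_j^2\varphi_k=0$ for all $\varphi\in C_c^\infty(\mathbb R)$, then all $\gamma_{jk}$ vanish.*

*Proof.* The Euler–Lagrange expression
$$\sum\gamma_{jk}\Bigl[(-1)^{q-j}(2\varphi_j\varphi_k)^{(q-j)}+(-1)^{q-k}(\varphi_j^2)^{(q-k)}\Bigr]$$
vanishes identically as a polynomial in $\varphi$ and its derivatives. Suppose $j$ is the least index with $\gamma_{jk}\ne0$. Then $j<q$, and the derivative $\varphi^{(2q-2j)}$ occurs only in the summand with this index. Its coefficient is $\pm2\gamma_{jk}\varphi_k$ if $k>j$, and $\pm6\gamma_{jj}\varphi_j$ if $k=j$. This is a contradiction. Q.E.D.

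The terms in (3.4) act on different scales. To prove Theorem 2.1 we magnify each direction in $\mathbb R^{m+1}$ according to the first scale on which it can be reached, and then separate.

*Proof of Theorem 2.1.* Let $V_{\omega-1}$ be the range of $\Lambda$. For $\omega\le i<2\omega$, let $V_i$ be spanned by $V_{i-1}$ and the coefficient vectors of the polynomials $\Gamma_i(t,\cdot)$, $t\in[0,T]$. Let $V_{2\omega}=\mathbb R^{m+1}$. Choose complements $Z_i$ with $V_i=V_{i-1}\oplus Z_i$, and put $Z=Z_\omega\oplus\dots\oplus Z_{2\omega}$.

Let $\pi_*$ and $\pi_i$ be the resulting projections onto $V_{\omega-1}$ and $Z_i$. For small $s>0$ define
$$\Delta_s=s^{-\omega-3/4}\pi_*+\sum_{i=\omega}^{2\omega}s^{-i-1}\pi_i .$$
For $t\in(0,T)$ and $\varphi\in\mathcal D(t)$ put
$$B_i(t,\varphi)=\int_{\mathbb R}\Gamma_i(t,\varphi_r(\tau),\dots,\varphi_q(\tau))\,d\tau,\qquad B(t,\varphi)=\sum_i\pi_iB_i(t,\varphi).$$

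We use three kinds of variations.

(i) A *bump* is given by $u_q(\tau)=s^\omega\varphi((\tau-\tau_0)/s)$, where $\tau_0=t+O(s)$. Then $u_j=s^{\omega_j}\varphi_j((\tau-\tau_0)/s)$ for $0\le j\le q$, so the bump is admissible for small $s$. It contributes $O(s^{\omega+1})$ to $\sigma$ and to $\Lambda u$, and $O(s^{2\omega+2})$ to $\int\rho^{2\omega+1}$. Its contribution to $\int\Gamma_i$ lies in $V_i$ and equals $s^{i+1}(B_i(t,\varphi)+o(1))$. Hence its contribution to $\Delta_sF$ tends to $B(t,\varphi)$.

(ii) A *linear variation* is given by $u_q=s^{\omega+3/4}\psi$, where $\psi\in C^\infty[0,T]$ vanishes near $0$ and near a given finite subset of $(0,T)$. Its nonlinear effects in (3.4) are $O(s^{2\omega+3/2})$. Its contribution to $\Delta_sF$ therefore tends to $\Lambda\psi^{(q)}$. These vectors fill $V_{\omega-1}$. Indeed, if $\nu$ annihilates them all, then (3.3) gives $pb_{q+1}\equiv0$ and $(pb_j)(T)=0$ for $j\le q$, whence $pb_1\equiv0$.

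(iii) We may add $s^{2\omega+1}(v-u^*)$, where $v$ is any admissible control on $[t^0,t^e]$. The map $F$ is twice continuously differentiable on $L^1$, and variations (i) and (ii) have $L^1$ norm $O(s)$. So the contribution to $\Delta_sF$ tends to $\pi_{2\omega}k$, where $k=DF(u^*)(v-u^*)$. We also allow $k=e_0=(1,0,\dots,0)$, by adding the slack $s^{2\omega+1}e_0$ to $F$.

Suppose finitely many such variations are superposed, those of type (i) being disjoint from each other and from those of type (ii). The control remains admissible for small $s$. All remainders are $O(s^{2\omega+3/2})$, while $\|\Delta_s\|=O(s^{-2\omega-1})$. Therefore the limiting contributions add.

Let $\mathcal C\subset Z$ be the convex cone generated by all the vectors $B(t,\varphi)$ and $\pi_{2\omega}k$. We claim that $\mathcal C\ne Z$.

Suppose $\mathcal C=Z$. Then finitely many generators, together with finitely many vectors $\Lambda\psi^{(q)}$, positively span $\mathbb R^{m+1}$. We take the functions $\psi$ to vanish near the times of the chosen bumps. Call all these vectors $v_l$, and choose continuous functions $\theta_l\ge0$ with
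$$\sum_l\theta_l(\xi)v_l=\xi\qquad(\xi\in\mathbb R^{m+1}).$$

For types (ii) and (iii), realize the coefficient $\theta_l$ by multiplying the variation by $\theta_l$. For type (i), use $\lfloor\theta_l\rfloor$ bumps with profile $\varphi$ and one with profile $(\theta_l-\lfloor\theta_l\rfloor)\varphi$, in consecutive slots of length $O(s)$ reserved for that generator. This gives a control $u^{s,\xi}$ and a slack $\vartheta(s,\xi)\ge0$, both continuous in $\xi$.

Only the fractional bumps cause an error in the limit, and this error is bounded by a constant $C$ independent of $\xi$. Thus for small $s$,
$$\bigl|\Delta_s\bigl(F(u^{s,\xi})+\vartheta e_0\bigr)-\xi\bigr|\le C+1\qquad\text{for }|\xi|\le C+2 .$$
By Brouwer's theorem the values of $\Delta_s(F(u^{s,\xi})+\vartheta e_0)$ cover the unit ball. So $F(u^{s,\xi})$ is a negative multiple of $e_0$ for some $\xi$. As $s$ can be arbitrarily small, this contradicts local optimality. The claim follows.

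There is therefore a nonzero linear form $\lambda$ on $Z$ which is nonnegative on $\mathcal C$. Put $\nu^i=\lambda\circ\pi_i$. Then $\nu^i$ annihilates $V_{i-1}$, so $\nu^i\in N$, and
$$\sum_i\nu^iB_i(t,\varphi)\ge0 .$$
The substitution of $\mu^\omega\varphi(\cdot/\mu)$ for $\varphi$ preserves $\mathcal D(t)$ and multiplies $B_i$ by $\mu^{i+1}$. Let $i$ be the least index with $\nu^i\ne0$. Letting $\mu\to0$, we obtain

$$\nu^iB_i(t,\varphi)\ge0\qquad\text{for all }t\in(0,T),\ \varphi\in\mathcal D(t). \tag{4.1}$$

Suppose $i<2\omega$. The left side of (4.1) consists of cubic terms and at most one quadratic term $g_j\int\varphi_j^2$, where $2\omega_j=i$ and $j<q$. Small amplitudes show that $g_j\ge0$. The earlier coefficients $g_1,\dots,g_{j-1}$ vanish, because $\nu^i$ annihilates $V_{i-1}$. Since $j<q^*$, the definition of the order forces $g_j\equiv0$.

What remains of (4.1) is odd in $\varphi$. It vanishes for small $\varphi$, and hence for all $\varphi$. By Lemma 4.1, $\nu^i$ annihilates every coefficient of $\Gamma_i$, and so it annihilates $V_i$. Then $\nu^i=0$, a contradiction.

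Thus $i=2\omega$. Put $\nu=\nu^{2\omega}$. It annihilates $V_{2\omega-1}$, which gives (V). Inequality (4.1) is (L), which extends to $t=0$ and $t=T$ by continuity. Finally, $\nu k\ge0$ for all $k$ in (iii). This says that $\nu_0\ge0$ and that $\int pa_1(v-u^*)\,dt\ge0$ for all admissible $v$. So $\nu$ is a multiplier. Q.E.D.

**5. The accessory problem.** Now let $[t^0,t^e]=[0,T]$. The main step is a lower bound for the first term of (3.6) in terms of weak limits. It holds for any family $P_t$ of the form (2.2) with continuous coefficients. We suppress the index of a sequence throughout.

LEMMA 5.1. *Assume* (L). *Consider a sequence of admissible controls with $\|u_1\|_\infty\to0$ and $\varepsilon=\gamma(u)^{1/2}>0$. Suppose that $u_q/\varepsilon\rightharpoonup\eta$ and $w_u/\varepsilon\rightharpoonup w$ in $L^2$. Then*
$$\liminf\ \varepsilon^{-2}\int_0^TP_t(U)\,dt\ \ge\ \int_0^T\bigl(g_q\eta^2+c_{rq}\eta w+\kappa w^2\bigr)\,dt .$$

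*Proof.* Extend $u$ by zero to $[-1,T+1]$. Then $U=0$ for $t<0$ and $U=O(\varepsilon)$ for $t>T$. In particular $\rho^{2\omega}=O(\varepsilon^2)$ outside $[0,T]$. Pass to a subsequence along which the lower limit is attained and the weak limits exist on the larger interval. By Lemma 3.1 we may also assume that the measures $\varepsilon^{-2}\rho^{2\omega}dt$ converge weakly to a finite measure $\mu$.

Fix a small $\tau>0$. Choose points
$$-\tau<t_0<0<t_1<\dots<t_{J-1}<T<t_J<T+\tau$$
with gaps less than $2\tau$, none of which is an atom of $\mu$. Let $I$ be one of the resulting intervals, and let $\eta_I,w_I$ be the means of $\eta,w$ over $I$. Choose $t_I\in I\cap[0,T]$ such that $\kappa(t_I)\ge\kappa-\tau$ on $I\cap[0,T]$.

Take a nonzero $\chi\in C_c^\infty(I)$ with $0\le\chi\le1$, and put
$$\varphi=(1-\theta)\chi\,(u_q-\varepsilon\bar\eta),\qquad \bar\eta=\frac{\int\chi u_q}{\varepsilon\int\chi}.$$
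Then $\int\varphi=0$, and $\bar\eta$ converges to $\int\chi\eta/\int\chi$.

If $q>2r$, take $\theta=0$. If $q\le2r$, note that $\varphi^{(q)}=(1-\theta)\chi u+o(1)$ uniformly. By the uniform continuity of $\alpha$ and $\beta$, we can choose $\theta=\theta(\tau)$, tending to zero with $\tau$, so that $\varphi^{(q)}$ eventually takes its values in a compact subset of $(\alpha(t_I),\beta(t_I))$.

After mollification and the dilation which carries $I$ to $(0,1)$, definition (2.4) gives

$$\int_IP_{t_I}(\varphi)\,dt\ge\frac{\kappa(t_I)}{|I|}\Bigl(\int_I\varphi_r^2\,dt\Bigr)^2 . \tag{5.1}$$

In the cubic case this is just (L).

For $r\le j<q$, Leibniz's rule gives
$$\varphi_j-(1-\theta)\chi u_j=O\Bigl(\varepsilon+\sum_{k>j}|u_k|\Bigr).$$
Let $s_j=2\omega/\omega_j$, so that $s_j>2$. For $k>j$ we have $|u_k|^{s_j}=o(1)\rho^{2\omega}$. Hence the difference above has $L^{s_j}$ norm $o(\varepsilon^{2/s_j})$. By Hölder's inequality we may replace $\varphi_j$ by $(1-\theta)\chi u_j$ in (5.1), with an error $o(\varepsilon^2)$.

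Removing the factors $(1-\theta)\chi$ then changes the left side of (5.1) by at most
$$C\int_I\bigl(\theta+1_{\{\chi\ne1\}}\bigr)\bigl(\rho^{2\omega}+\varepsilon^2\bar\eta^2\bigr)\,dt .$$

Apart from $u_q^2$, the only monomial of $P_t$ which can contain $u_q$ is $u_r^2u_q$, and it occurs only in the quartic case. Therefore

$$P_t(u_r,\dots,u_{q-1},u_q-\varepsilon\bar\eta)=P_t(U)-\varepsilon\bar\eta\,(2g_qu_q+c_{rq}w_u)+g_q\varepsilon^2\bar\eta^2 . \tag{5.2}$$

Divide (5.1) by $\varepsilon^2$ and pass to the limit along the sequence. Then let the set $\{\chi\ne1\}\cap\bar I$ shrink to the endpoints of $I$, which carry no mass. We obtain
$$\begin{aligned}\liminf\ \varepsilon^{-2}\int_IP_{t_I}(U)\,dt\ \ge{}&\ |I|\bigl(g_q(t_I)\eta_I^2+c_{rq}(t_I)\eta_Iw_I+\kappa(t_I)w_I^2\bigr)\\&-C\theta\bigl(\mu(I)+|I|\eta_I^2+|I|w_I^2\bigr).\end{aligned}$$

Sum over $I$ and let $\tau\to0$. On the left, replacing $P_{t_I}$ by $P_t$ and discarding the parts outside $[0,T]$ causes an error which tends to zero with $\tau$. On the right, the step functions formed by $\eta_I$ and $w_I$ converge in $L^2$ to $\eta1_{[0,T]}$ and $w1_{[0,T]}$. The choice of $t_I$ and the boundedness of $\kappa$ give the result. Q.E.D.

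*Proof of Theorem 2.2(a).* Suppose (2.7) fails for every $\delta$. Then there is a sequence of feasible controls with
$$\|u_1\|_\infty\to0,\qquad \varepsilon=\gamma(u)^{1/2}>0,\qquad F_0(u)\le o(\varepsilon^2).$$
Along a subsequence, $(u_q,w_u,U(T))/\varepsilon$ converges weakly to some $(\eta,w,h)$. The corresponding solutions of (2.5) converge uniformly, so $A$ and $K$ pass to the limit. By (3.5) the limit is critical.

Since $\nu F=\nu_0F_0\le o(\varepsilon^2)$, formula (3.6) and Lemma 5.1 give $Q(\eta,w,h)\le0$. By (J+), the limit is zero. Hence
$$K=o(\varepsilon^2),\qquad U(T)=o(\varepsilon),\qquad \varepsilon^{-2}\int E(U)\,dt\to1 .$$
Now apply Lemma 5.1 to $P_t-\delta E$, with $\delta$ as in (L+). It gives $\liminf\varepsilon^{-2}\int P_t(U)\ge\delta$. By (3.6), $\liminf\varepsilon^{-2}\nu F\ge\delta$, a contradiction. Q.E.D.

*Proof of Corollary 2.3.* Suppose there is a sequence of nonzero feasible controls with $F_0\le0$, supported in intervals $[t',t'']$ whose lengths tend to zero. Then $\|u_1\|_\infty\to0$. Put $\varepsilon=\gamma(u)^{1/2}$.

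By (3.6), $F_0=O(\varepsilon^2)$. Since the $y_i$ are coordinates and $u=0$ after $t''$, we get $x(t'')-x^*(t'')=O(\varepsilon^2)$. On the other hand, by Lemma 3.1,
$$z(t'')-x^*(t'')=O\Bigl(\int_{t'}^{t''}\rho^\omega dt\Bigr)=o(\varepsilon).$$
Since $x=\Psi_Uz$ and $b_1,\dots,b_q$ are independent, $U(t'')=o(\varepsilon)$. Hence $U=o(\varepsilon)$ on $[t'',T]$, and $(u_q,w_u,U(T))/\varepsilon$ tends weakly to zero. The last part of the preceding proof gives a contradiction. Q.E.D.

*Proof of Theorem 2.2(b).* The hypotheses imply $q\le q^*$. If $u^*$ is locally optimal, Theorem 2.1 gives (V) and (L). To prove (J), let $(\eta,w,h)$ be critical. We approximate it by a triple which can be realized by feasible controls.

First consider $w$, in the quartic case. Since $\kappa$ is bounded, we may replace $w$ by a nearby nonnegative step function. Let $t$ be a Lebesgue point of $\kappa$. Choose a profile $\varphi$ in (2.4) whose quotient $k(t)$ is less than $\kappa(t)+\tau$. On every sufficiently short interval $I$ centered at $t$, this profile remains allowed, and
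$$\int_Ik\le\int_I\kappa+2\tau|I| .$$
By Vitali's theorem we obtain finitely many disjoint closed intervals $I\subset(0,T)$, with profiles $\varphi^I$, quotients $k_I(t)$ and constants $w_I>0$, which have two properties. The function $w'=\sum w_I1_I$ is as close to $w$ in $L^2$ as we please. And $\sum w_I^2\int_Ik_I$ exceeds $\int\kappa w^2$ by as little as we please. In the cubic case take $w'=0$ and no intervals.

Next choose a smooth $\eta'$, vanishing near $0$, and put $h'_j=\eta'^{(q-j)}(T)$. Such pairs $(\eta',h')$ are dense in $L^2\times\mathbb R^q$, so we may take $(\eta',h')$ close to $(\eta,h)$. For such a pair $A(\eta',0,h')=\Lambda\eta'^{(q)}$.

By normality there are smooth functions $\psi^1,\dots,\psi^m$, vanishing near $0$, such that components $1,\dots,m$ of $\Lambda(\psi^i)^{(q)}$ form the $i$th unit vector. Adding a small combination of these to $\eta'$, we arrange that $A_i(\eta',w',h')=0$ for $i=1,\dots,m$.

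For small $\varepsilon>0$ and $|\lambda|\le1$, define a control by
$$u_q=v+\varepsilon\Bigl(\eta'+\sum_i\lambda_i\psi^i\Bigr).$$
Here $v$ is a train of bumps. It fills each $I$, up to one incomplete period, with consecutive translates of $s^\omega\varphi^I(\cdot/s)$, and it vanishes elsewhere. The period $s=s_I$ is determined by
$$s^\omega\int_0^1(\varphi^I_r)^2\,d\tau=\varepsilon w_I .$$

These controls are admissible for small $\varepsilon$. They satisfy $\|u_1\|_\infty\to0$ and $\gamma(u)=O(\varepsilon^2)$. Since the profiles have mean zero and $2\omega_r=\omega$, we have $v/\varepsilon\rightharpoonup0$ and $w_u/\varepsilon\rightharpoonup w'$. By (3.5),
$$(F_1,\dots,F_m)/\varepsilon=\lambda+o(1)$$
uniformly in $\lambda$. Brouwer's theorem gives $\lambda(\varepsilon)\to0$ for which $u$ is feasible.

For $j<q$, the smooth part of $u_j$ is $O(\varepsilon)$. As in Lemma 5.1, it changes $\int P_t(U)$ by $o(\varepsilon^2)$. The smooth part of $u_q$ is handled by the identity (5.2). The mean of $P_t(v)$ over one period, with $t$ frozen, is $\varepsilon^2w_I^2k_I(t)$. Hence (3.6) gives
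$$0\le\frac{F_0(u)}{\varepsilon^2}\longrightarrow\int_0^T(g_q\eta'^2+c_{rq}\eta'w')\,dt+\sum_Iw_I^2\int_Ik_I\,dt+K(\eta',w',h').$$
Improving the approximations, we conclude that $Q(\eta,w,h)\ge0$.

Finally, suppose (2.7) holds. Then $u^*$ is locally optimal for the cost $F_0-\delta\gamma$. This cost is again smooth on $L^1$. With it, Lemma 3.3 holds with $\Gamma_{2\omega}$ replaced by $\Gamma_{2\omega}-\delta Ee_0$, with $P_t$ replaced by $P_t-\delta E$, and with $K$ replaced by $K-\delta|h|^2$. The proof of Theorem 2.1 and the argument just given use nothing else about $F$.

It follows that $P_t-\delta E$ satisfies (L), which is (L+), and that the modified accessory form is nonnegative on critical triples. In the quartic case, $\int_0^1\varphi_r^4\ge(\int_0^1\varphi_r^2)^2$, so the modification lowers $\kappa$ by at least $\delta$. In either case we obtain
$$Q(\eta,w,h)\ge\delta\bigl(\|\eta\|_2^2+\|w\|_2^2+|h|^2\bigr)$$
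on critical triples. This implies (J+). Q.E.D.

**6. Examples.** Throughout this section $r=1$.

*Example 6.1.* We write out the conditions for low orders. For $q=1$ we have $P_t=g_1\varphi^2$ and $w=0$, and Theorem 2.2 is the classical result.

For $q=2$, condition (V) reads $g_1=c_{11}=0$, and
$$P_t=g_2\varphi^2+c_{12}\varphi\dot\varphi^2+c\dot\varphi^4,\qquad \alpha(t)<\ddot\varphi<\beta(t).$$
Suppose $|\alpha|,|\beta|\le R$. The identity $\int\dot\varphi^4=-3\int\varphi\dot\varphi^2\ddot\varphi$ gives $\|\dot\varphi^2\|_2\le3R\|\varphi\|_2$. Thus (L+) holds whenever $g_2>3R|c_{12}|+9R^2|c|$ on $[0,T]$.

For $q=3$, condition (V) adds $g_2=c_{12}=0$, and $P_t=S(\varphi,\ddot\varphi^2)$, where
$$S(\eta,w)=g_3\eta^2+c_{13}\eta w+cw^2 .$$
We claim that (L) holds if and only if $S$ is positive semidefinite at each $t$, and that then $\kappa=c$.

If $S$ is semidefinite, (L) is clear, and Jensen's inequality gives $\kappa\ge c$. Now take uniformly bounded $v_i\in C_c^\infty(0,1)$ which are orthogonal to the polynomials of degree at most two, with $v_i\rightharpoonup0$ and $v_i^2\to1$ almost everywhere. Their second primitives $\varphi^i$ are allowed in (2.4) and tend to zero uniformly. Hence $\kappa\le c$.

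Conversely, let $w\ge0$ and let $\chi\in C_c^\infty(\mathbb R)$ equal $\eta$ on $(0,1)$. Apply (L) to
$$\chi(\tau/L)+\sqrt w\,L^2\varphi^i(\tau/L)$$
and divide by $L$. Let $i\to\infty$, then $L\to\infty$, and then $\chi\to\eta1_{(0,1)}$. This gives $S(\eta,w)\ge0$. Since $S$ is even, the claim follows. Applying it to $P_t-\delta E$ shows that (L+) means that $S$ is positive definite on $[0,T]$.

The Legendre condition of order three is therefore
$$pW_3\ge0,\qquad p\,ad^4(a_1)a_0\ge0,\qquad 3\,(p[b_3,W_1])^2\le(pW_3)\,\bigl(p\,ad^4(a_1)a_0\bigr).$$
Only the first of these is the GLC.

For $q=4$, condition (V) adds $g_3=c_{13}=0$, and
$$P_t=g_4\varphi^2+c_{14}\varphi\,(\varphi''')^2+c_{22}(\varphi'')^3+c\,(\varphi''')^4 .$$
The term $(\varphi'')^3$ is the first one which contributes to the cell problem (2.4) without appearing explicitly in (2.6).

*Example 6.2.* The second control can change the conjugate time. Minimize $x_5(T)$ subject to $x(0)=0$, $|u|\le1$, $x_1(T)=x_2(T)=x_3(T)=0$ and
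$$\dot x_1=u,\qquad \dot x_2=x_1,\qquad \dot x_3=x_2,\qquad \dot x_4=x_3+x_1^2,\qquad \dot x_5=x_3^2+x_1^4-x_4^2 .$$
The control $u^*=0$ is normal, with $p=dx_5$. One computes
$$W_1=2\partial_4+12x_1^2\partial_5,\qquad g_1=g_2=c_{11}=c_{12}=c_{13}=0,\qquad g_3=c=1 .$$
Thus (V) and (L+) hold with $q=3$, and $\kappa=1$. The constraints force $h=0$, and
$$Q=\int_0^T(\eta^2+w^2-\zeta_4^2)\,dt,\qquad\dot\zeta_4=\eta+w,\qquad\zeta_4(0)=0,\qquad w\ge0 .$$

The classical second variation, obtained by setting $w=0$, is positive definite for $T<\pi/2$. However, $\eta^2+w^2\ge\frac12\dot\zeta_4^2$, with equality when $\eta=w$. So (J+) holds for $T<\pi/(2\sqrt2)$, while for larger $T$ the choice $\eta=w=\cos(\pi t/2T)$ violates (J).

Hence $u^*$ is a strict strong local minimum for $T<\pi/(2\sqrt2)$, and it is not even a weak local minimum for $T>\pi/(2\sqrt2)$. Between this time and $\pi/2$, the arc satisfies the strict GLC and (L+) and has a positive second variation, but it is not optimal.

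*Example 6.3.* The restriction $q\le q^*$ in Theorem 2.1 cannot be replaced by a condition on the order of the multiplier alone. Let $\dot x_1=u$, $\dot x_2=x_1$, $x(0)=0$ and $|u|\le1$. Consider the problem
$$\text{minimize}\quad\int_0^1(x_1^4+x_2^3)\,dt\qquad\text{subject to}\quad\int_0^1(x_2^2-x_1^3)\,dt=0,$$
with the two integrals adjoined as states.

Put $a=\|x_1\|_4$. The constraint gives $\|x_2\|_2^2\le a^3$, and so
$$\|x_2\|_\infty^2\le2\|x_2\|_2\|x_1\|_2\le2a^{5/2}.$$
The cost is at least $a^4-\sqrt2\,a^{17/4}$. Thus $u^*=0$ is locally optimal.

Here $N=\mathbb R^2$, and
$$g_2=\nu_1,\qquad g_j=0\quad(j\ne2),\qquad c_{11}=-\nu_1,\qquad c_{22}=\nu_0 .$$
A multiplier with $\nu_1\ne0$ has order two and violates (V) for $q=2$. A multiplier with $\nu_1=0$ has all $g_j$ equal to zero, but violates (V) for $q\ge5$. So no multiplier passes the cubic tests up to its own order. In agreement with Theorem 2.1, $q^*=2$, and $\nu=(1,0)$ passes the tests for $q=2$.

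**7. Conclusion.** For interior singular arcs of finite order with one control and fixed final time, the tests beyond the GLC have a systematic form. It consists of finitely many cubic identities, one integral inequality of degree at most four, and one linear-quadratic problem. The first two are necessary under arbitrary terminal equality constraints, with the order defined as in § 2. For normal totally singular arcs the three together characterize the growth estimate (2.7).

Several matters are not settled here. When (L) or (J) holds but its strict form fails, higher terms may still decide. This happens in particular if $q>2r$ and $c$ vanishes somewhere. The necessity of (J) has been proved only for normal arcs, and Example 6.3 shows that in the abnormal case the multipliers of different orders interact. Vector controls and junctions with bang arcs also remain to be treated.
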